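# Network Utility Maximization Under Noisy Feedback: Convergence of Source Rates With Uncoordinated Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic primal-dual algorithm for network utility maximization (NUM) is known to converge with probability one when all sources and links share one step-size sequence. We prove that the source rates still converge to the optimum when every source and link picks its own square-summable sequence $\epsilon(n)$, subject to the local rule that $\epsilon(n)$ is nonincreasing and $n\epsilon(n)$ is nondecreasing. The network may therefore contain any number of time scales, in any order. We assume bounded rate intervals, strictly concave utilities and convex constraints with Lipschitz gradients, Slater's condition, noise of bounded conditional variance, and bias that is summable against the largest step size. The prices are not assumed bounded. Their weighted time averages approach the optimal set, and so do the prices themselves if link steps are at most a constant multiple of source steps. For polynomial step sizes the result extends to local clocks and, when the constraints are separable, to delays of limited polynomial growth. Counterexamples show that nonincreasing step sizes alone do not suffice, and that the prices can fail to converge when a link is polynomially faster than a source. The main tool is an interpolation inequality for the primal-dual flow whose constant does not depend on the ratios of the step sizes.**

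***Index Terms*—Asynchronous algorithms, monotone operators, multiple time scales, network utility maximization, noisy feedback, primal-dual algorithm, stochastic approximation.**

## I. Introduction

### A. Motivation

Utility maximization describes congestion control as a distributed computation in which sources adjust rates and links adjust prices [2]. The quantities they exchange are measured with error. Zhang, Zheng, and Chiang [1, Th. 3.1] showed that the primal-dual (P-D) algorithm tolerates such errors: with asymptotically unbiased feedback, it reaches the optimum with probability one (w.p.1).

That theorem has every source and link update at every iteration with the same step size. This is a global agreement, which an otherwise distributed protocol may be unable to arrange. It is remarked in [1] that unequal step sizes can be absorbed by rescaling. Rescaling handles constant ratios, but it does not handle, for example, a source using $1/n$ on a link using $n^{-2/3}$. The following questions arise.

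- Do the rates converge if each network element chooses its step sizes without reference to the others?
- What happens to the prices?
- Can the elements also run on their own clocks and use outdated feedback? Asynchronism is left open in [1, Sec. VI].

The difficulty comes from links that are faster than their sources. With the rates frozen, the price of an overloaded link grows without bound. The fast subsystem then has no equilibrium, and the usual separation of time scales is unavailable.

### B. Overview of Results

We work with the unmodified P-D algorithm under the model assumptions of Section II and the noise conditions of Section III.

Theorem 3.1 shows that the rates converge w.p.1 under a step-size rule that each element can check alone. The rule admits $k_i n^{-\alpha_i}$ with arbitrary $k_i>0$ and $\alpha_i\in(1/2,1]$ for each element $i$. The theorem also allows random activation and describes the behavior of the prices. With a common step size it reduces to [1, Th. 3.1], where we read "twice differentiable" as twice continuously differentiable.

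Corollary 4.1 treats polynomial step sizes driven by local update counters. For separable constraints it also permits delays of order $n^\rho$ with $\rho<2\min_i\alpha_i-1$.

Proposition 5.1 marks the limits. The rates can fail to converge for nonincreasing step sizes that are all of order $1/n$. Moreover, for every pair of exponents that makes a link faster than a source, there is a problem whose prices do not converge.

### C. Related Work

*Stochastic primal-dual methods.* The iteration goes back to Arrow, Hurwicz, and Uzawa [3], and our starting point is [1]. Recent work obtains almost sure convergence for augmented dynamics with growing batches [13] and last-iterate guarantees for perturbed methods [14]. These works alter the update, and their concern is not the coordination of step sizes.

*Partially coordinated step sizes.* The closest results concern stochastic variational inequalities. Yousefian, Nedić, and Shanbhag [6] assume strong monotonicity and confine the step-size ratios to an interval determined by problem constants. Koshal, Nedić, and Shanbhag [4] and Iusem, Jofré, and Thompson [5] treat monotone problems through regularization and partial coordination. The condition in [5] is
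$$\sum_n\frac{(\epsilon_{\max}(n)-\epsilon_{\min}(n))^2}{\epsilon_{\min}(n)\,\varrho_{\min}(n)}<\infty,$$
where $\varrho_{\min}(n)\to0$ is the smallest regularization weight. It excludes two different decay exponents. The P-D operator is not strongly monotone, and we use neither regularization nor coordination.

*Multiple time scales and asynchronism.* The theorems of Borkar [7] and of Deb and Bhatnagar [8] require a globally asymptotically stable equilibrium on each time scale. Borkar [9] allows more general fast dynamics but assumes bounded iterates. An and Lu [10] study deterministic descent-ascent at a fixed ratio of learning rates. Asynchronous stochastic approximation [11], [12] typically applies one step-size sequence to local counters and keeps the elements on comparable time scales.

*Techniques.* We use the almost-supermartingale theorem [15], a Slater-point bound on multipliers as in [16], and comparison with a flow over finite windows as in [17]. Approximating a point at every scale by points of controlled velocity is the idea of real interpolation [20], developed for nonlinear maps and monotone operators by Tartar [21] and D. Brézis [22]. Telescoping over windows appears in the last-iterate analysis of Shamir and Zhang [23]. The new ingredient, to our knowledge, is Lemma A.2, in which the step-size ratios cancel.

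### D. Organization

Section II sets up the model, and Section III states the main theorem. Section IV applies it to local clocks and delays. Section V gives the counterexamples, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Rate Control via NUM

Let $\mathcal S$ and $\mathcal L$ be finite sets of sources and links. We call the members of $\mathcal S\cup\mathcal L$ *elements*. With $X=\prod_s[m_s,M_s]$, the problem is
$$\max_{x\in X}\ U(x)=\sum_sU_s(x_s)\quad\text{subject to}\quad g_l(x):=f_l(x)-c_l\le0,\ \ l\in\mathcal L. \tag{1}$$
Throughout, each $U_s$ is strictly concave, each $f_l$ is convex, and all have Lipschitz gradients on $X$. We also assume Slater's condition: some $\bar x\in X$ and $\sigma>0$ satisfy $g_l(\bar x)\le-\sigma$ for all $l$. Put
$$L(x,\lambda)=U(x)-\lambda^Tg(x),\qquad Q(\lambda)=\max_{x\in X}L(x,\lambda). \tag{2}$$
Problem (1) has a unique solution $x^*$. The set $\Phi$ of minimizers of $Q$ over $\lambda\ge0$ is nonempty, convex and compact, and $\min Q=U(x^*)$.

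Slater's condition follows from the assumption in [1] that $\Phi$ is nonempty and compact. Indeed, if it fails, separation gives a nonzero $\mu\ge0$ with $\mu^Tg\ge0$ on $X$, and then $\Phi+t\mu\subset\Phi$ for all $t>0$.

### B. The P-D Algorithm With Individual Step Sizes

Write $z=(x,\lambda)\in Z:=X\times\mathbb R_+^{\mathcal L}$ and
$$F(z)=\big(-\nabla_xL(x,\lambda),\,-g(x)\big).$$
At iteration $n\ge1$, element $i$ is active if $\chi_i(n)=1$ and idle if $\chi_i(n)=0$. It updates
$$z_i(n+1)=\Pi_i\big[z_i(n)-\chi_i(n)\,\epsilon_i(n)\,\hat F_i(n)\big]. \tag{3}$$
Here $\hat F(n)$ is a noisy estimate of $F(z(n))$, and $\Pi_i$ projects onto $[m_s,M_s]$ for a source and onto $[0,\infty)$ for a link. The algorithm of [1] is the case $\chi_i\equiv1$, $\epsilon_i(n)=\epsilon_n$.

## III. Stochastic Stability With Uncoordinated Step Sizes

### A. Stochastic Gradients and Step Sizes

Let $\{\mathcal F_n\}$ be a filtration, $E_n=E[\,\cdot\mid\mathcal F_n]$, and $|\cdot|$ the Euclidean norm. Put $\bar\epsilon_n=\max_i\epsilon_i(n)$, and split the estimate into drift, bias and noise:
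$$\hat F(n)=F(z(n))+b(n)+\xi(n). \tag{4}$$

**A1.** *Information structure:* $z(n)$ and $b(n)$ are $\mathcal F_n$-measurable, $\xi(n)$ and $\chi(n)$ are $\mathcal F_{n+1}$-measurable, and $E_n\xi(n)=0$. There are constants $p_i>0$ with $P(\chi_i(n)=1\mid\mathcal F_n,\xi(n))=p_i$.

**A2.** *Step sizes:* The $\epsilon_i(n)$ are deterministic and positive, and $\sum_n\bar\epsilon_n^2<\infty$. There are a constant $K$ and numbers $\gamma_n>0$ with $\sum_n\gamma_n=\infty$ such that, for all $i$ and $n$,
$$\bar\epsilon_n^2\le K\gamma_n,\qquad 1\le\frac{\epsilon_i(n+1)/\gamma_{n+1}}{\epsilon_i(n)/\gamma_n}\le1+K\gamma_n. \tag{5}$$

**A3.** *Bias:* $\sum_n\bar\epsilon_n|b(n)|<\infty$ w.p.1.

**A4.** *Noise:* $\sup_nE_n|\xi(n)|^2<\infty$ w.p.1.

The algorithm does not use $\gamma_n$. Condition A2 covers two main cases.

1) *Common step size.* If $\epsilon_i(n)=\epsilon_n$ with $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$, take $\gamma_n=\epsilon_n$.

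2) *Local rule.* Suppose that each element separately ensures that
$$\epsilon_i(n)\text{ is nonincreasing},\qquad n\epsilon_i(n)\text{ is nondecreasing},\qquad\sum_n\epsilon_i(n)^2<\infty. \tag{6}$$
Take $\gamma_n=1/n$. The ratio in (5) lies in $[1,1+1/n]$, and $n\epsilon_i(n)^2\le\sum_j\epsilon_i(j)^2$. So A2 holds.

### B. Main Result

*Theorem 3.1:* For the problem of Section II, under Conditions A1–A4, the iterates (3) have the following properties w.p.1.

a) $x(n)\to x^*$.

b) The distance from $\sum_{j\le n}\gamma_j\lambda(j)\big/\sum_{j\le n}\gamma_j$ to $\Phi$ tends to zero.

c) If $\sup_n\epsilon_l(n)/\epsilon_s(n)<\infty$ for all links $l$ and sources $s$, then the distance from $\lambda(n)$ to $\Phi$ tends to zero.

*Sketch of the proof:* A Lyapunov function weighted by the inverse step sizes shows that, on average over time, the rates are near $x^*$ and the prices are bounded. It says little about a fast element at a given instant.

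To close this gap we show that the iterates track a noise-free flow. We then bound the rate error of the flow at each instant by quantities of the form $\sqrt{a_id_i}$, where $a_i$ is the integrated deviation of element $i$ and $d_i$ is its integrated drift. For a source, $a_i$ vanishes and $d_i$ is bounded. For a link, $a_i$ is bounded and $d_i$ vanishes. Appendices A–E contain the full proof.

*Remarks:* 1) Rule (6) imposes no relation between elements. Ratios of step sizes may be unbounded, and the order of the speeds may change infinitely often.

2) The proof in [1] treats $\nabla_xL$ as bounded along the iterates, which in general requires bounded prices. We neither assume nor use such a bound.

3) The second derivative of $U_s$ may vanish at the optimum, and the optimal prices need not be unique.

## IV. Application to Local Clocks and Delayed Feedback

An element may not know the global iteration count $n$. It does know its own counter $\nu_i(n)=1+\sum_{j<n}\chi_i(j)$.

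*Corollary 4.1:* In (3), let element $i$ use the step size $k_i\nu_i(n)^{-\alpha_i}$, where $k_i>0$ and $\alpha_i\in(1/2,1]$. Put $\alpha=\min_i\alpha_i$. Assume A1, A4, and $\sum_nn^{-\alpha}|b(n)|<\infty$ w.p.1. Then a) and b) of Theorem 3.1 hold with $\gamma_n=1/n$. The conclusion of c) holds if $\max_s\alpha_s\le\min_l\alpha_l$.

Suppose in addition that the constraints are separable, $f_l(x)=\sum_sf_{ls}(x_s)$. Then the same conclusions hold if $F_i$ in (4) is evaluated at the current $z_i(n)$ and at delayed values of the other variables. The delays must be $\mathcal F_n$-measurable and at most $\tau_n=\lceil\tau n^\rho\rceil$, for constants $\tau>0$ and $0\le\rho<2\alpha-1$.

The proof is in Appendix F. The usual linear capacity constraints are separable.

## V. Limits of Uncoordinated Operation

*Proposition 5.1:* Consider one source and one link, both always active, with $X=[0,2]$ and $g(x)=x-1$.

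a) There are a strongly concave quadratic utility and nonincreasing step sizes, with $n\epsilon_s(n)$ and $n\epsilon_l(n)$ bounded between positive constants, for which $P(x(n)\to x^*)=0$ under unbiased i.i.d. standard Gaussian noise.

b) Let $1/2<\alpha_l<\alpha_s\le1$ and $\epsilon_i(n)=n^{-\alpha_i}/4$. There is a strictly concave polynomial utility for which, with exact feedback, $\lambda(n)$ does not approach $\Phi$ from any initial point other than the saddle point.

The proof is in Appendix G. Part a) is an instance of parametric resonance. It shows that the middle requirement in (6) cannot be dropped, or even replaced by $\epsilon_i(n)\asymp1/n$. Part b) shows that the ordering of exponents required for price convergence cannot be relaxed over this class of problems. In that example the rate converges although the price does not.

## VI. Conclusion and Future Work

Under the model and noise conditions above, the P-D algorithm finds the optimal rates when each element follows the local rule (6). Convergence of the instantaneous prices is more delicate and depends on the relative speeds of links and sources. We have not obtained rates of convergence, treated delays with nonseparable constraints, or decided whether the prices always stay bounded.

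## Appendix

### A. Preliminaries

Unless stated otherwise, $C$ denotes a deterministic constant that may change from line to line. Fix $\lambda^*\in\Phi$ and put $z^*=(x^*,\lambda^*)$ and $\bar z=(\bar x,0)$. A link is *tight* if $g_l(x^*)=0$ and *slack* otherwise.

*1) Convexity inequalities.* Define $\psi(z)=\psi(x)=(\psi_s(x_s))_s$ by
$$\psi_s(x_s)=\int_{m_s}^{x_s}\sqrt{-U_s''(u)}\,du .$$
Since $U_s'$ is Lipschitz and strictly decreasing, $\psi_s$ is continuous and strictly increasing. By Cauchy–Schwarz,
$$(\psi_s(u)-\psi_s(u'))^2\le(u-u')(U_s'(u')-U_s'(u)).$$

Write $\mathcal B_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$. For $z,z'\in Z$, direct expansion gives
$$\langle F(z)-F(z'),z-z'\rangle=\langle\nabla U(x')-\nabla U(x),x-x'\rangle+\sum_l\big[\lambda_l\mathcal B_{g_l}(x',x)+\lambda_l'\mathcal B_{g_l}(x,x')\big].$$
Let $A=F+N_Z$, where $N_Z$ is the normal cone of $Z$. It follows that
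$$\langle q-q',z-z'\rangle\ge|\psi(z)-\psi(z')|^2\qquad(q\in Az,\ q'\in Az'). \tag{7}$$
The optimality conditions say that $0\in Az^*$. Together with (7) and complementary slackness, they give
$$\langle F(z),z-z^*\rangle\ge G(z):=|\psi(x)-\psi(x^*)|^2+\sum_l\lambda_l|g_l(x^*)|. \tag{8}$$
Concavity of $L$ in $x$ gives
$$\langle F(z),z-\bar z\rangle\ge L(\bar x,\lambda)-U(x)\ge\sigma|\lambda|-C. \tag{9}$$

Finally, for $z$, $\hat z$ and $y=(u,\mu)$ in $Z$,
$$\langle F(z)-F(y),\hat z-y\rangle\ge-C(1+|\mu|)|\hat z-z|^2-C|z-y||\hat z-z|. \tag{10}$$
To prove this, put $\phi=-L(\cdot,\mu)$ and write $F(z)-F(y)=(\nabla\phi(x)-\nabla\phi(u),0)+H$, where
$$H=\Big(\sum_l(\lambda_l-\mu_l)\nabla g_l(x),\ g(u)-g(x)\Big).$$
Then $|H|\le C|z-y|$ and
$$\langle H,z-y\rangle=\sum_l(\lambda_l-\mu_l)\mathcal B_{g_l}(u,x)\ge-\mathcal B_\phi(u,x).$$
Also,
$$\langle\nabla\phi(x)-\nabla\phi(u),\hat x-u\rangle=\mathcal B_\phi(\hat x,u)+\mathcal B_\phi(u,x)-\mathcal B_\phi(\hat x,x).$$
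The left side of (10) is therefore at least $-\mathcal B_\phi(\hat x,x)+\langle H,\hat z-z\rangle$. Since $\nabla\phi$ is $C(1+|\mu|)$-Lipschitz, (10) follows.

*2) Clock and norms.* Multiplying $\gamma_n$ by a small constant and enlarging $K$, we may assume $p_i\epsilon_i(1)\ge\gamma_1$ for all $i$. Let $t_n=\sum_{j<n}\gamma_j$. For $t\in[t_n,t_{n+1})$ put
$$z[t]=z(n),\qquad r_i(t)=p_i\epsilon_i(n)/\gamma_n,\qquad R(t)=\operatorname{diag}(r_i(t)),\qquad\bar r_n=\bar\epsilon_n/\gamma_n .$$
Then $1\le r_i(t)\le\bar r_n$ and $\gamma_n\le\bar\epsilon_n\to0$.

Fix $\Gamma$ bounding every product $\prod(1+K\gamma_n)$ taken over those $n$ for which $[t_n,t_{n+1}]$ meets a given interval of length $6$. By (5), $r_i$ and $\bar r$ are nondecreasing and grow by a factor of at most $\Gamma$ on such an interval. Define the mutually dual norms
$$\|v\|_t=\Big(\sum_i\frac{v_i^2}{r_i(t)}\Big)^{1/2},\qquad\|q\|_t^*=\Big(\sum_ir_i(t)q_i^2\Big)^{1/2}.$$
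The first is nonincreasing in $t$, and for $t\in[t_n,t_{n+1})$,
$$\|v\|_t\le|v|\le\sqrt{\bar r_n}\,\|v\|_t,\qquad\|q\|_t^*\le\sqrt{\bar r_n}\,|q|. \tag{11}$$

*3) The noise-free flow.* Because $F$ is continuous and monotone on the closed convex set $Z$, the operator $A$ is maximal monotone [19].

We use the following facts about a maximal monotone operator $\mathcal T$ on a Hilbert space [18, Prop. 2.2 and Th. 3.1]. The map $I+w\mathcal T$ is onto for $w>0$. From each point of its domain, $\dot y\in-\mathcal Ty$ has a unique Lipschitz solution, which stays in the domain. This solution satisfies $\dot y=-\mathcal T^0y$ a.e., where $\mathcal T^0y$ is the element of least norm in $\mathcal Ty$. Both $\|\mathcal T^0y(t)\|$ and the distance between two solutions are nonincreasing.

The set $Ay$ is a product of intervals. Its element of least norm, $F^0(y)$, is thus the same for all diagonal weights, and $|F_i^0|\le|F_i|$. Apply the facts above on each $[t_n,t_{n+1}]$ to $\mathcal T=R(t_n)A$, which is maximal monotone for the inner product of $\|\cdot\|_{t_n}$. We obtain solutions of
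$$\dot y=-R(t)F^0(y) \tag{12}$$
from every point of $Z$ and every starting time. The point $z^*$ is a constant solution. For solutions $y,y'$ and times $t\le t'\le t+6$,
$$\|y(t')-y'(t')\|_{t'}\le\|y(t)-y'(t)\|_t,\qquad\|F^0(y(t'))\|_{t'}^*\le\sqrt\Gamma\,\|F^0(y(t))\|_t^*. \tag{13}$$
For $q\in A\zeta$, differentiation and monotonicity of $A$ give
$$\|y(t')-\zeta\|_{t'}^2\le\|y(t)-\zeta\|_t^2-2\int_t^{t'}\langle q,y-\zeta\rangle . \tag{14}$$

### B. Time-Averaged Stability

Put $h_n=1+|\lambda(n)|$ and $W_n=\|z(n)-z^*\|_{t_n}^2$.

*Lemma A.1:* Assume A1, A2, A4, and $\sum_n\bar\epsilon_n|b(n)|/h_n<\infty$ w.p.1. Then w.p.1,
$$\sup_nW_n<\infty,\qquad\int_0^\infty G(z[t])\,dt<\infty,\qquad\sup_k\int_k^{k+1}|\lambda[t]|\,dt<\infty .$$

*Proof:* Let $\tilde F_i(n)=\chi_i(n)\hat F_i(n)/p_i$. Then $E_n\tilde F(n)=F(z(n))+b(n)$, and $z(n+1)$ is the coordinatewise projection of $z(n)-\gamma_nR(t_n)\tilde F(n)$. For $\zeta\in\{z^*,\bar z\}$ we get
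$$\|z(n+1)-\zeta\|_{t_{n+1}}^2\le\|z(n)-\zeta\|_{t_n}^2-2\gamma_n\langle\tilde F(n),z(n)-\zeta\rangle+\gamma_n^2\bar r_n|\tilde F(n)|^2. \tag{15}$$
Put $\beta_n=|b(n)|/h_n$ and
$$\omega_n=\bar\epsilon_n\beta_n+\bar\epsilon_n^2\big(1+\beta_n^2+E_n|\xi(n)|^2\big).$$
This sequence is summable w.p.1. We have $|F(z(n))|+|z(n)-\zeta|\le Ch_n$, and (11) gives $h_n^2\le C\bar r_n(1+W_n)$. Hence
$$\gamma_n|\langle b(n),z(n)-\zeta\rangle|+\gamma_n^2\bar r_nE_n|\tilde F(n)|^2\le C\omega_n(1+W_n),$$
$$\gamma_n^2E_n\langle\tilde F(n),z(n)-\zeta\rangle^2\le C\omega_n(1+W_n)^2. \tag{16}$$

With $\zeta=z^*$, inequalities (8) and (15) yield
$$E_nW_{n+1}\le W_n-2\gamma_nG(z(n))+C\omega_n(1+W_n).$$
By the Robbins–Siegmund theorem [15], such an inequality between nonnegative adapted sequences, with $\sum\omega_n<\infty$, implies that $W_n$ converges and $\sum\gamma_nG(z(n))<\infty$. This proves the first two claims.

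The right sides of (16) are now summable. A martingale with summable conditional variances converges, and so does a nonnegative adapted series with summable conditional means. Thus (15) with $\zeta=\bar z$ and (9) give
$$\|z(n+1)-\bar z\|_{t_{n+1}}^2\le\|z(n)-\bar z\|_{t_n}^2-2\gamma_n(\sigma|\lambda(n)|-C)+\eta_n,$$
where $\sum\eta_n$ converges w.p.1. The norms here are bounded because $W_n$ is. Summing over the iterations whose intervals meet $[k,k+1]$ proves the third claim. □

### C. An Interpolation Inequality

*Lemma A.2:* Let $y$ solve (12) from time $T$ on. Define
$$a_i=\int_T^{T+2}|y_i-z_i^*|\,dt,\qquad d_i=\int_T^{T+2}|F_i^0(y)|\,dt,\qquad\Theta=\sum_i\sqrt{a_id_i}.$$
Then for every $T'\in[T+2,T+4]$,
$$|\psi(y(T'))-\psi(x^*)|\le C_\Gamma\Big(\Theta+\sqrt{\Theta\,\|y(T)-z^*\|_T}\Big),$$
where $C_\Gamma$ depends only on $\Gamma$.

*Proof:* **Step I: one approximation for each scale.** Fix an integer $j\ge0$ and put $w=2^{-j}$ and $\rho_i=r_i(T)$. For $t\in[T,T+1]$ let $\bar y(t)=w^{-1}\int_t^{t+w}y$. We bound $|\bar y_i-y_i|$ once through $z_i^*$ and once through $|\dot y_i|\le\Gamma\rho_i|F_i^0(y)|$. By Fubini's theorem,
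$$\int_T^{T+1}|\bar y_i(t)-y_i(t)|\,dt\le\min\{2a_i,\ w\Gamma\rho_id_i\}.$$
Since $\|v\|_t\le\sum_i\rho_i^{-1/2}|v_i|$, some $t\in[T,T+1]$ satisfies
$$\|\bar y(t)-y(t)\|_t\le\sqrt w\,\theta_j,\qquad\theta_j:=\sum_i\min\Big\{\frac{2a_i}{\sqrt{w\rho_i}},\ \Gamma d_i\sqrt{w\rho_i}\Big\}. \tag{17}$$

For this $t$, choose $\zeta\in Z$ and $q\in A\zeta$ with $e:=y(t)-\zeta=wR(t)q$. Apply (14) with $t'=t+w$ and discard its nonnegative left side. Writing $\langle\cdot,\cdot\rangle_t$ for the inner product of $\|\cdot\|_t$, we find
$$0\le\|e\|_t^2-2\langle e,\bar y(t)-\zeta\rangle_t=-\|e\|_t^2-2\langle e,\bar y(t)-y(t)\rangle_t .$$
Therefore $\|e\|_t\le2\sqrt w\,\theta_j$, and
$$\|F^0(\zeta)\|_t^*\le\|q\|_t^*=\|e\|_t/w\le2\theta_j/\sqrt w .$$
Start a solution of (12) from $\zeta$ at time $t$, and call its value at time $T'$ $\zeta_j$. By (13),
$$\|y(T')-\zeta_j\|_{T'}\le2^{1-j/2}\theta_j,\qquad\|F^0(\zeta_j)\|_{T'}^*\le2^{1+j/2}\sqrt\Gamma\,\theta_j. \tag{18}$$

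**Step II: summation over scales.** For $P,P'\ge0$, splitting the sum where the two terms cross gives
$$\sum_j\min\{P2^{j/2},P'2^{-j/2}\}\le\frac{2\sqrt{PP'}}{1-2^{-1/2}}\le7\sqrt{PP'}.$$
Apply this to each term of $\theta_j$. The factor $\rho_i$ cancels in the product $PP'$, so
$$\sum_{j\ge0}\theta_j\le7\sqrt{2\Gamma}\,\Theta. \tag{19}$$
In particular, $\zeta_j\to y(T')$. By (7) and (18),
$$|\psi(\zeta_j)-\psi(\zeta_{j+1})|^2\le\|F^0(\zeta_j)-F^0(\zeta_{j+1})\|_{T'}^*\,\|\zeta_j-\zeta_{j+1}\|_{T'}\le4\sqrt{2\Gamma}\,(\theta_j+\theta_{j+1})^2 .$$
Using $0\in Az^*$ and (13), we have in the same way
$$|\psi(\zeta_0)-\psi(x^*)|^2\le2\sqrt\Gamma\,\theta_0\big(2\theta_0+\|y(T)-z^*\|_T\big).$$
Take square roots, add, and use (19). □

### D. Tracking the Flow

Fix an integer $B\ge1$. For each integer $k\ge0$, let $n_k$ be the first $n$ with $t_n\in[k,k+1)$ and $|\lambda(n)|\le B$, or $\infty$ if there is none. When $n_k<\infty$, let $y^k$ solve (12) with $y^k(t_{n_k})=z(n_k)$.

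*Lemma A.3:* Under A1–A4, w.p.1,
$$\sup_{t_{n_k}\le t\le k+5}|y^k(t)-z[t]|\to0$$
as $k\to\infty$ through the indices with $n_k<\infty$.

*Proof:* Constants may now depend on $B$. We take $k$ larger than a deterministic threshold and write $y=y^k=(u,\mu)$.

**Step I: one iteration.** Fix $n$ with $t_n\le k+5$ and work on the event $\{n_k\le n\}$, where $y$ is $\mathcal F_n$-measurable. Drop the index $n$ from $\gamma,\bar\epsilon,\bar r,\epsilon_i,z,\hat F$, and write $\|\cdot\|$ for $\|\cdot\|_{t_n}$. By (11) and (13), for $t,t'\in[t_n,t_{n+1}]$,
$$\|F^0(y(t))\|^*\le C\sqrt{\bar r},\qquad|\mu(t)|\le C\sqrt{\bar r},\qquad\|y(t)-y(t')\|\le C\kappa,\quad\text{where }\kappa:=\gamma\sqrt{\bar r}. \tag{20}$$

Let $\hat z_i=\Pi_i[z_i-\epsilon_i\hat F_i]$ be the update that element $i$ makes if it is active. Put
$$\delta=\hat z-z,\qquad y^+=y(t_{n+1}),\qquad D_n=\|z(n)-y(t_n)\|_{t_n}^2 .$$
Write $E'$ for expectation given $\mathcal F_n$ and $\xi(n)$. Since $p_i/r_i(t_n)=\gamma/\epsilon_i$,
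$$E'D_{n+1}\le\|z-y^+\|^2+\sum_i\frac\gamma{\epsilon_i}\big[2\delta_i(\hat z_i-y_i^+)-\delta_i^2\big]. \tag{21}$$

All integrals in this step run over $[t_n,t_{n+1}]$. By (12), (20), and $F^0(y)-F(y)\in N_Z(y)$,
$$\|z-y^+\|^2=D_n+2\int\langle F^0(y),z-y\rangle\le D_n+2\int\langle F(y),\hat z-y\rangle+C\kappa\|\delta\|.$$
The projection satisfies $(\delta_i+\epsilon_i\hat F_i)(\hat z_i-y_i(t))\le0$. Averaging this over $t$ and using (20), we get
$$\sum_i\frac\gamma{\epsilon_i}\delta_i(\hat z_i-y_i^+)\le-\int\langle\hat F,\hat z-y\rangle+C\kappa\|\delta\|.$$
With $p=\min_ip_i$, inequality (21) becomes
$$E'D_{n+1}\le D_n-2\int\langle\hat F-F(y),\hat z-y\rangle+C\kappa\|\delta\|-p\|\delta\|^2 .$$

Write $\hat F=F(z)+e$, where $e=b(n)+\xi(n)$. By (10), (11), and (20),
$$-\int\langle F(z)-F(y),\hat z-y\rangle\le C\gamma\bar r^{3/2}\|\delta\|^2+C\bar\epsilon\big(\sqrt{D_n}+\kappa\big)\|\delta\|,$$
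$$-\int\langle e,\hat z-y\rangle\le-\gamma\langle e,z-y(t_n)\rangle+C\kappa|e|(\|\delta\|+\kappa).$$
Condition (5) gives $\gamma\bar r^{3/2}\le\sqrt{K\bar\epsilon}\to0$. For large $k$, the total coefficient of $\|\delta\|^2$ is therefore at most $-p/2$. Maximizing over $\|\delta\|$ gives
$$E'D_{n+1}\le(1+C\bar\epsilon^2)D_n-2\gamma\langle e,z-y(t_n)\rangle+C\kappa^2(1+|e|^2).$$

Put $S_n=\bar r_{n_k}D_n$ and
$$\omega_n'=\bar\epsilon_n|b(n)|+\bar\epsilon_n^2\big(1+|b(n)|^2+E_n|\xi(n)|^2\big).$$
Taking $E_n$ and using $\bar r_{n_k}\le\bar r_n\le\Gamma\bar r_{n_k}$, we obtain
$$E_nS_{n+1}\le S_n+C\omega_n'(1+S_n),\qquad S_{n_k}=0,\qquad|z(n)-y(t_n)|^2\le\Gamma S_n. \tag{22}$$

**Step II: all windows at once.** Fix $M>0$ and $\eta\in(0,1)$. Let $N$ be the first $n$ with $\omega_1'+\dots+\omega_n'>M$; this is a stopping time. In window $k$, stop at the first index $n_k'\ge n_k$ at which $S_n>\eta$, or $n\ge N$, or $t_n>k+5$. Summing (22) up to that index gives
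$$\eta\,P\big(n_k<\infty,\ S_{n_k'}>\eta\big)\le2C\,E\sum_{n<N:\ t_n\in[k,k+5]}\omega_n' .$$
Each $n$ belongs to at most six windows. The right sides thus sum over $k$ to at most $12CM$.

By the Borel–Cantelli lemma, on $\{N=\infty\}$ we have $S_n\le\eta$ throughout all but finitely many windows, w.p.1. Since $\sum\omega_n'<\infty$ w.p.1, we may let $M\to\infty$ and $\eta\to0$ along sequences. Finally, (20) gives $|y(t)-y(t_n)|\le C\bar\epsilon_n$ between grid points. □

### E. Proof of Theorem 3.1

Fix a sample path on which Lemma A.1 holds and Lemma A.3 holds for every integer $B$. Choose
$$B>2\sup_k\int_k^{k+1}|\lambda[t]|\,dt .$$
For large $k$, the intervals $[t_n,t_{n+1})$ that start in $[k,k+1)$ cover at least half of $[k,k+1)$. Hence $n_k<\infty$. Write $y^k=y=(u,\mu)$ and $J=[k+1,k+5]$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$.

*Part a).* By Lemma A.1, $\int_JG(z[t])\,dt\to0$. The map $\psi$ is continuous and injective on the compact set $X$, so $\int_J|x[t]-x^*|\,dt\to0$. With Lemma A.3 this gives
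$$\int_J|u-x^*|=o(1),\qquad\int_J|\mu|=O(1),\qquad\int_J\mu_l=o(1)\ \text{ for slack }l. \tag{23}$$
Choose $T\in[k+1,k+2]$ at which the sum of the slack prices is $o(1)$. We estimate the quantities in Lemma A.2.

- For a source, $a_s=o(1)$ and $d_s\le C\int_J(1+|\mu|)=O(1)$.
- For a tight link, $a_l=O(1)$ and $d_l\le\int_J|g_l(u)|=o(1)$.
- For a slack link, $a_l=O(1)$. Since $\mu_l\ge0$ and $\dot\mu_l\le r_l\,g_l(u)^+$, we have
$$r_l(T)\,d_l\le\int_T^{T+2}|\dot\mu_l|\le\mu_l(T)+2\Gamma r_l(T)\int_Jg_l(u)^+ .$$
As $r_l(T)\ge1$ and $g_l(u)^+\le C|u-x^*|$, it follows that $d_l=o(1)$.

Thus $\Theta=o(1)$. Also, $\|y(T)-z^*\|_T^2\le W_{n_k}=O(1)$ by (13). Lemma A.2 shows that $u\to x^*$ uniformly on $[k+4,k+5]$, and Lemma A.3 transfers this to $x[t]$. These intervals cover all large times, which proves a).

*Parts b) and c).* By a) and Lemma A.3, $u\to x^*$ uniformly on $J$. For large $k$, each slack price is then nonincreasing on $J$. By (23), it is uniformly $o(1)$ on $[k+2,k+5]$. On that interval we therefore have
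$$L(u,\mu)\le U(x^*)+o(1)(1+|\mu|). \tag{24}$$

Take $t\in[k+2,k+4]$ and $w\in[1/\min_sr_s(t),\,1]$, and let $\bar\mu$ be the average of $\mu$ over $[t,t+w]$. For $x'\in X$, concavity and (12) give, almost everywhere,
$$L(x',\mu)-L(u,\mu)\le\sum_sF_s^0(y)(u_s-x_s')=-\sum_s\frac1{2r_s}\frac d{dt}(u_s-x_s')^2 .$$
Each $1/r_s$ is positive and nonincreasing, and the oscillation of $(u_s-x_s')^2$ on $J$ is $o(1)$. By the second mean value theorem, the right side integrates over $[t,t+w]$ to $o(1)/\min_sr_s(t)=o(w)$, uniformly in $x'$. Combining this with (24) and maximizing over $x'$, we get
$$Q(\bar\mu)\le U(x^*)+o(1)(1+|\bar\mu|).$$
Since $Q(\bar\mu)\ge U(\bar x)+\sigma|\bar\mu|$, the averages $\bar\mu$ are bounded. By continuity of $Q$, their distance to $\Phi$ tends to zero, uniformly in $t$ and $w$.

With $w=1$ and Lemma A.3, the averages of $\lambda[\cdot]$ over unit intervals approach $\Phi$. The distance to $\Phi$ is a convex function. A final incomplete unit interval contributes a bounded integral, by Lemma A.1. This proves b).

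For c), take $w=1/\min_sr_s(t)$. The hypothesis gives $wr_l=O(1)$ on $[t,t+w]$. A tight price has $|\dot\mu_l|\le r_l|g_l(u)|$, so it changes by $o(1)$ on that interval. The slack prices are themselves $o(1)$. Hence $\mu(t)-\bar\mu=o(1)$, and Lemma A.3 proves c). □

### F. Proof of Corollary 4.1

Constants in this proof may depend on the sample path. Put $\epsilon_i(n)=k_i(p_in)^{-\alpha_i}$, which satisfies (6). The Azuma–Hoeffding inequality gives $\nu_i(n)=p_in+O(\sqrt{n\log n})$ w.p.1. The step actually used is thus $\epsilon_i(n)(1+\vartheta_i(n))$, where $\vartheta_i(n)$ is $\mathcal F_n$-measurable and is $O(n^{-1/2}\log n)$.

Let $\Delta(n)$ be the error in $F$ caused by delays. If there are none, take $\Delta=0$ and $\rho=0$. The recursion has the form (3), (4) with noise $(1+\vartheta_i)\xi_i$ and bias
$$b_i'=(1+\vartheta_i)(b_i+\Delta_i)+\vartheta_iF_i(z(n)).$$
Conditions A1, A2, and A4 hold, so it remains to verify A3.

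Put $e_j=1+|b(j)|+|\xi(j)|$. Since $\rho-2\alpha<-1$ and $\rho<\alpha$, we have w.p.1
$$\sum_jj^{\rho-2\alpha}e_j<\infty,\qquad\sum_jj^{\rho-2\alpha}|\xi(j)|^2<\infty .$$
The second bound, Cauchy–Schwarz, and the assumption on $b$ imply $\sum_{j=n-2\tau_n}^nj^{-\alpha}e_j\to0$.

A price moves by at most $Cj^{-\alpha}e_j$ at iteration $j$. All prices used in iterations $j\in[n-\tau_n,n]$ are therefore within $o(1)$ of $\lambda(n)$. For these $j$,
$$|z(j+1)-z(j)|\le Cj^{-\alpha}(h_n+e_j).$$
With separable constraints, $F_s$ does not depend on the other rates and is uniformly Lipschitz in $\lambda$. Each $F_l$ is Lipschitz in $x$. Hence
$$|\Delta(n)|\le C\sum_{j=n-\tau_n}^{n-1}|z(j+1)-z(j)| .$$

Choose $\beta$ with $1-\alpha<\beta<\min\{\alpha-\rho,1/2\}$. For large $n$,
$$|b'(n)|\le Cn^{-\beta}h_n+b_n'',\qquad b_n''=C|b(n)|+C\sum_{j=n-\tau_n}^{n-1}j^{-\alpha}e_j .$$
Each $j$ occurs in $O(j^\rho)$ of these sums, so $\sum_nn^{-\alpha}b_n''<\infty$. Since $\alpha+\beta>1$, the bias hypothesis of Lemma A.1 holds.

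That lemma, with $\gamma_n$ proportional to $1/n$, gives $\sum_{N\le n<2N}h_n=O(N)$. Therefore $\sum_nn^{-\alpha-\beta}h_n<\infty$. This establishes A3, and Theorem 3.1 applies. □

### G. Proof of Proposition 5.1

In both parts the unique saddle point is $z^*=(1,1)$, which is interior to $Z$. Write $(u,v)=z-z^*$.

*Part a).* Let $U(x)=x-\eta(x-1)^2/2$, with $\eta\in(0,1)$ to be chosen. Divide the iterations into cycles $k=1,2,\dots$, and put $h=4^{-k}$. Cycle $k$ consists of $\lceil\pi/(2h)\rceil$ iterations with $(\epsilon_s,\epsilon_l)=(h,h)$, followed by $\lceil\pi/h\rceil$ iterations with $(\epsilon_s,\epsilon_l)=(h/4,h)$. Both sequences are nonincreasing and of order $1/n$.

Without projection or noise, iteration $n$ multiplies $(u,v)$ by the invertible matrix
$$P_n=\begin{pmatrix}1-\eta\epsilon_s(n)&-\epsilon_s(n)\\ \epsilon_l(n)&1\end{pmatrix}.$$
As $k\to\infty$, the product over cycle $k$ tends to
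$$\exp\left[\pi\begin{pmatrix}-\eta/4&-1/4\\1&0\end{pmatrix}\right]\exp\left[\frac\pi2\begin{pmatrix}-\eta&-1\\1&0\end{pmatrix}\right].$$
At $\eta=0$ this equals $\operatorname{diag}(-1/2,-2)$. Fix $\eta>0$ so small that, for large $k$, the cycle product is entrywise within $1/4$ of that diagonal matrix. Such a product preserves the cone $|u|\le|v|$ and multiplies $|v|$ there by at least $3/2$. Thus, for every $N$, the vectors $\zeta$ with $P_n\cdots P_{N+1}\zeta\to0$ form a proper subspace.

If $z(n)\to z^*$, the projections are inactive from some $N$ on. Given $z(N)$ and all noise after time $N$, the unprojected recursion started at time $N$ converges to $z^*$ only if $\xi(N)$ lies in a proper affine subspace. That has probability zero. A union over $N$ gives $P(z(n)\to z^*)=0$.

It remains to show that $u(n)\to0$ forces $v(n)\to0$. The series $\sum_n\epsilon_i(n)\xi_i(n)$ converge w.p.1, and the sum of $\epsilon_l$ over a cycle is bounded. If $u(n)\to0$, the partial sums of the unprojected price increments within a cycle tend uniformly to zero. The oscillation of the projected price is at most twice the largest of these sums in absolute value, so it also tends to zero.

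The rate recursion is eventually unprojected. Summing it over a cycle gives $\sum\epsilon_s(n)(v(n)+\eta u(n))\to0$. Since $\sum\epsilon_s(n)\ge\pi/2$ on each cycle, $v(n)\to0$. Hence $P(x(n)\to x^*)=0$.

*Part b).* Choose an integer $m\ge1$ with $\alpha_s+m(\alpha_s-\alpha_l)>1$, and let
$$U(x)=x-\frac{(x-1)^{2m+2}}{2m+2}.$$
An unprojected iteration reads
$$u_{n+1}=u_n-\epsilon_s(n)(v_n+u_n^{2m+1}),\qquad v_{n+1}=v_n+\epsilon_l(n)u_n .$$
Put $\rho_n=\epsilon_l(n)/\epsilon_s(n)$, which is increasing, and $V_n=v_n^2+\rho_nu_n^2$. On expanding the squares, the terms $\pm2\epsilon_l(n)u_nv_n$ cancel. This gives
$$V_{n+1}\ge V_n-2\epsilon_l(n)u_n^{2m+2}\ge V_n\big(1-2\epsilon_s(n)u_n^{2m}\big). \tag{25}$$
The last factor is at least $1/2$. An iteration with an active projection ends on the boundary of $Z$, where $V>0$. Thus $V_n>0$ for all $n$.

Theorem 3.1 gives $u_n\to0$. Suppose that also $v_n\to0$, so that the projections are eventually inactive. Let
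$$w=\big\lceil(\epsilon_s(n)\epsilon_l(n))^{-1/2}\big\rceil,$$
which is $o(n)$. Between iterations $n$ and $n+w$, the variable $u$ changes by $o(w\epsilon_s(n))=o(\rho_n^{-1/2})$. Over the same iterations,
$$\sum_j\epsilon_l(j)u_j=v_{n+w}-v_n=o(1),\qquad\sum_j\epsilon_l(j)\sim\rho_n^{1/2}.$$
Hence $u_n=o(\rho_n^{-1/2})$, and $V_n\to0$.

But then $u_n^{2m}\le\rho_n^{-m}$ for large $n$, and $\sum_n\epsilon_s(n)\rho_n^{-m}<\infty$ by the choice of $m$. Inequality (25) keeps $V_n$ bounded away from zero, a contradiction. □
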